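# The Hölder exponent of the probability flow map decays polynomially with the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic diffusion sampler defines a map from Gaussian seeds to samples. We ask how far this map can move when the data distribution moves slightly in Wasserstein distance. Optimal transport maps satisfy a Hölder bound with a dimension-free exponent for arbitrary bounded targets. For the probability flow (Kim–Milman) map, stability was known when one target is regular. We show that no dimension-free exponent exists without regularity: for distributions in the unit ball of $\mathbb R^d$, the best exponent lies between $1/(d+7)$ and $Cd^{-1/8}\log d$. The upper bound comes from distributions whose exact flow iterates the doubling map about $d^{1/8}$ times while the noise level changes by a constant factor. We also show that if one target has a positive Lipschitz density on a compact submanifold, then the exponent is $1/2$ up to logarithms in every dimension, and that this is optimal.

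## 1 Introduction

Diffusion models and flow matching can generate data by solving an ordinary differential equation started from Gaussian noise [1, 2, 3]. When the score is exact, the resulting map $T_\mu$ from seeds to samples depends only on the data distribution $\mu$. It is the transport map introduced by Kim and Milman [4].

Applications use the map itself as well as the law of its output. Distillation regresses on it, and image editing inverts it. Models trained on different samples have also been observed to send the same seed to nearly the same image [5, 6]. One therefore wants an inequality

$$\|T_\mu-T_\nu\|_{L^2(\gamma)}\le C\,W_2(\mu,\nu)^\alpha,\tag{1.1}$$

where $\gamma$ is the standard Gaussian measure.

For optimal transport maps, such inequalities need no regularity of the targets, and the exponent does not depend on the dimension. For a uniform source on a convex body, Delalande and Mérigot [7] obtained the exponent $1/6$, and the sharp value is $1/3$ [8]. Other sources are treated in [9].

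Chewi, Pooladian and Zhang [10] raised the stability question for the Kim–Milman map and proved a bound in relative Fisher information. Chewi, Eichinger and Pooladian [11] then proved Lipschitz stability in $W_2$ up to a logarithm. Both works require a regular target, in particular a Lipschitz flow map. This fails for two point masses, and for the uniform measure on the sphere, where $T_\mu(z)=z/|z|$. The question left open is whether (1.1) holds for singular targets with a dimension-free exponent.

**Main contributions:** (1) We answer this question negatively and show that the best exponent is at most $Cd^{-1/8}\log d$ (Theorem 3.2). The scores are exact, the constant in (1.1) may depend arbitrarily on $d$, and $\nu$ is a small rotation of $\mu$. (2) Together with a short lower bound (Proposition 3.3), this shows that the best exponent is $d^{-\Theta(1)}$. We do not determine the exact power. (3) If one target satisfies the submanifold assumption and the other is arbitrary, we prove stability with the optimal exponent $1/2$, up to logarithms, in every dimension (Theorem 3.5).

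**Discussion of related work.** Analyses of deterministic samplers such as [12, 13] bound the amplification of errors from above by Grönwall's inequality. Theorem 3.2 needs a lower bound on amplification that persists over arbitrarily many noise scales in a fixed dimension.

Our construction uses several known ideas. A random point configuration passes abruptly from invisible to decodable as the noise decreases, by soft covering [14] and random coding [15]. The collapse transition of [16] is a related phenomenon. The solvable flow in Appendix A is a variant of the Dacorogna–Moser flow [17] and of gravitational allocation [18]. Different scales are combined as in a Riesz product.

For Theorem 3.5 we use Laplace's method at the nearest point of the manifold, as Lu, Wang and Bal [19] do for the score. See [20] for related posterior estimates. The example in Section 4 adapts a rotation example from optimal transport [21].

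## 2 Background

We write $c,C$ for absolute constants and $c_d,C_d$ for constants that depend only on $d$. Derivatives are measured in operator norm.

### 2.1 The probability flow ODE

Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. Let $\mu$ be a probability measure with bounded support, or a nonzero periodic measure. Put $p_t=\mu*\varphi_t$ and $v_t=\frac12\nabla\log p_t$. The probability flow ODE is $dx/dt=-v_t(x)$.

We write $X_{s\to t}$ for its flow from time $s$ to time $t$, and call this an *encoder* when $s<t$. Let $Y$ have the posterior law, proportional to $\varphi_t(x-y)\mu(dy)$. Tweedie's formulas read

$$v_t(x)=\frac{E[Y\mid x]-x}{2t},\qquad \nabla v_t(x)=\frac{\operatorname{Cov}(Y\mid x)-tI}{2t^2}.\tag{2.1}$$

The covariance is positive semidefinite, and the flow transports $p_s$ to $p_t$. Hence, for $s<t$,

$$\|\nabla X_{s\to t}\|\le\sqrt{t/s},\qquad p_t(X_{s\to t}(x))\det\nabla X_{s\to t}(x)=p_s(x).\tag{2.2}$$

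### 2.2 From seeds to samples

Suppose that $\mu$ has bounded support. In the variables $a=t^{-1/2}$ and $z_a=ax_t$, the ODE becomes

$$\frac{dz_a}{da}=m_a(z_a),\qquad m_a(z)=\frac{\int y\,\varphi_1(z-ay)\,d\mu(y)}{q_a(z)},\qquad q_a(z)=\int\varphi_1(z-ay)\,d\mu(y).\tag{2.3}$$

This equation is smooth at $a=0$, and $z_0$ is the seed. If $z_0\sim\gamma$, then $z_a\sim q_a$ and $x_t\sim p_t$. Since $E|v_t(x_t)|^2\le d/(4t)$, the limit $T_\mu(z_0)=\lim_{t\to0}x_t$ exists almost surely, and

$$\|T_\mu-x_t\|_{L^2(\gamma)}\le\sqrt{dt}.\tag{2.4}$$

Dilating $\mu$ multiplies $T_\mu$ by the same factor. For an orthogonal matrix $Q$ we have $T_{Q_\#\mu}=QT_\mu Q^{-1}$.

### 2.3 The stability question

Let $\alpha^*(d)$ be the supremum of the exponents $\alpha$ for which (1.1) holds, with some finite constant, for all probability measures $\mu,\nu$ on the unit ball of $\mathbb R^d$. The question is whether $\inf_d\alpha^*(d)>0$ and, if not, how fast $\alpha^*(d)$ decays.

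## 3 Stability of the flow map for singular data

We first collect estimates that follow from (2.1). We then state the results, and prove them in Section 3.4.

### 3.1 Estimates from the conditional expectation

**Lemma 3.1.**

(a) If $\Theta\ge d+\log^+(p_{2t}(x)/p_t(x))$, then $E[e^{|Y-x|^2/4t}\mid x]\le e^\Theta$, and $|\nabla^jp_t(x)|\le C(\Theta/t)^{j/2}p_t(x)$ for $j\le4$.

(b) If $\mu$ has period $L$ in each coordinate and mean density one, then $|\log p_t|\le Cd(1+L^2/t)$.

(c) Consider two probability flows on $[s,t]\subset[d^{-C},d^C]$. Suppose that $|\nabla^2v|\le d^C$ and $|v-v'|+|\nabla v-\nabla v'|\le\eta$ everywhere. Then $|\nabla^2X_{s\to t}|\le d^{C'}$ and $\|X_{s\to t}-X'_{s\to t}\|_{C^1}\le d^{C'}\eta$.

*Proof.* The expectation in (a) equals $2^{d/2}p_{2t}(x)/p_t(x)$. The derivative bounds follow from $|\nabla^j\varphi_t(u)|\le Ct^{-j/2}(1+|u|/\sqrt t)^j\varphi_t(u)$.

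For (b), the one-dimensional sum $L\sum_k\varphi_t(u+Lk)$ lies between $\int_{|r|\ge L}\varphi_t(r)\,dr$ and $1+L/\sqrt t$.

For (c), the bound $\nabla v_t\succeq-I/(2t)$ shows that a forcing term is amplified by at most $\sqrt{t/s}$. Apply this to the ODE and to its first two variational equations. ∎

### 3.2 Instability of the flow map

**Theorem 3.2 (Instability).** For every $d\ge2$ and every $\alpha>Cd^{-1/8}\log d$,

$$\sup_{\mu\ne\nu}\frac{\|T_\mu-T_\nu\|_{L^1(\gamma)}}{W_\infty(\mu,\nu)^\alpha}=\infty,$$

where $\mu,\nu$ range over probability measures on the unit ball of $\mathbb R^d$. In particular, $\alpha^*(d)\le Cd^{-1/8}\log d$.

The decay is no faster than polynomial.

**Proposition 3.3.** For $\mu,\nu$ on the unit ball, $\|T_\mu-T_\nu\|_{L^2(\gamma)}\le C_dW_1(\mu,\nu)^{1/(d+7)}$.

Theorem 3.2 rests on a construction at a single noise scale, which we give in Appendix A.

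**Proposition 3.4 (Amplification at one scale).** For all large $d$ there are an integer $K$ with $cd^{1/8}\le K\le d$, times $d^{-2}\le t_-<t_+\le1$, and a $2\pi$-periodic measure $f_0$ with the following property. Let $X$ be the flow of $f=f_0*\varphi_{d^{-2}}$, and draw $x$ from $f*\varphi_{t_-}$ on the torus. With probability at least $0.9$, the matrix $\nabla X_{t_-\to t_+}(x)$ has a singular value at most $e^{-K/2}$.

**Remark.** A single scale affects only the constant in (1.1). To constrain the exponent, we repeat the construction at $k$ scales in the same space and let $k\to\infty$. Each repetition gains a factor $e^{K/3}$ in sensitivity, and loses a factor $d^C$ in length and in probability.

### 3.3 Stability under the submanifold assumption

We make two assumptions on $\mu$.

**(H1) Support.** The measure $\mu$ is supported on a compact $C^2$ submanifold $\Omega$ of the unit ball, without boundary. The manifold may be disconnected or zero-dimensional.

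**(H2) Density.** The measure $\mu$ has a positive Lipschitz density with respect to the volume of $\Omega$.

**Theorem 3.5 (Stability).** Under (H1) and (H2) there is a constant $C_\mu$ such that, for every probability measure $\nu$ on the unit ball, with $W=W_1(\mu,\nu)$,

$$\|T_\mu-T_\nu\|_{L^1(\gamma)}\le C_\mu W\log^{2d+8}(3/W),\qquad \|T_\mu-T_\nu\|_{L^2(\gamma)}\le C_\mu W^{1/2}\log^{d+4}(3/W).$$

**Remark.** The measure $\nu$ may be empirical and need not lie on $\Omega$. Section 4 shows that neither power of $W$ can be improved.

### 3.4 Proofs

**Proof of Theorem 3.2.** Translations rule out $\alpha>1$, so after enlarging $C$ we may assume that $d$ is large. We work in $\mathbb R^d$ and add one coordinate at the end.

In this proof, periodic densities have period $2\pi$ and mean one, and $|G|$ denotes the fraction of the torus occupied by a periodic set $G$. A quantity is *negligible* if it is at most $e^{-cd^4}$. It remains negligible after multiplication by $e^{Cd^3}$.

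Take $f$ from Proposition 3.4. Lemma 3.1 gives $|\log f|\le Cd^3$ and $|\nabla\log f|\le d^C$.

*Step 1. A density that is locally constant at most points.* Put

$$N=d^4,\qquad h=2\pi/\lceil d^{C_1}\rceil,\qquad \epsilon=h/(d^2N),$$

with $C_1$ large. Let $\chi$ be the density of a random vector with independent coordinates, each the sum of one uniform variable on $[-h/2,h/2]$ and $N$ uniform variables on $[-\epsilon,\epsilon]$, all independent. The functions $h^d\chi(\cdot-a)$, $a\in h\mathbb Z^d$, form a partition of unity. With $Pu=u-\chi*u$, define

$$\tilde f=\sum_{j=0}^NP^jf,\qquad g=h^d\sum_{a\in h\mathbb Z^d}\tilde f(a)\,\chi(\cdot-a).$$

Since $|\varphi_s(x+iy)|=e^{|y|^2/2s}\varphi_s(x)$, there is $r=d^{-C}$ such that $|f(x+u)|\le2f(x)$ for complex $u$ with $|u|\le r$. Cauchy's estimate gives $|\nabla^jf|\le2(j/r)^jf$.

The function $P^jf$ is an average of $j$-fold differences with steps of length at most $h\sqrt d$. For large $C_1$ it follows that $|P^jf|\le4^{-j}f$ for $1\le j\le N+1$. Thus $f/2\le\tilde f\le2f$ and $f/4\le g\le4f$. Moreover, $\chi*\tilde f-f=-P^{N+1}f$ is negligible.

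By Poisson summation, the Fourier coefficients satisfy

$$\hat g(\xi)=\hat\chi(\xi)\sum_{l\in(2\pi/h)\mathbb Z^d}\hat{\tilde f}(\xi+l),\qquad |\hat{\tilde f}(\xi)|\le2^{N+1}e^{-|\xi|^2/2d^2}.$$

Hence $\hat g(\xi)-\hat f(\xi)$ is negligible for $|\xi|_\infty\le1/h$. In particular, normalizing $g$ to mean one changes it negligibly. Positivity of $\tilde f$ also gives

$$|\hat g(\xi)|\le|\hat\chi(\xi)|\le\prod_i\min\{1,|\epsilon\xi_i|^{-N}\}.$$

Summing Fourier series, we obtain:

- **(G1)** For $t\ge d^{-2}$, the function $(g-f)*\varphi_t$ is negligible in $C^2$.
- **(G2)** If $\Lambda\ge10/\epsilon$, then $\sum_{|\xi|_\infty\ge\Lambda/2}|\hat g(\xi)|$ is negligible.

Call $y$ *flat* if $g$ is constant on $B(y,h/d^2)$. A point is flat if all its coordinates are at distance at least $2h/d^2$ from $h(\mathbb Z+\frac12)$. Since $g$ varies by a bounded factor on each grid cell, the flat points have $g$-probability $1-O(1/d)$.

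*Step 2. Products over scales.* Let $\Lambda$ be an integer equal to a sufficiently large fixed power of $d$. Put $t^*=d^5$ and $t_*=t^*/\Lambda^2$. Define

$$M_0=1,\qquad M_{k+1}\propto g\cdot(M_k\circ A_k),\qquad A_ky=\Lambda O_ky+u_k.$$

The signed permutation matrices $O_k$ and the shifts $u_k$ will be chosen in Step 4. Each $M_k$ is a positive periodic density of class $C^4$. Let $X^k$ be its flow, which extends to $t=0$.

The Fourier coefficients of $M_k\circ A_k$ are supported on $\Lambda\mathbb Z^d$ and have modulus at most one. By (G2), the coefficients of $M_{k+1}$ and $g$ differ negligibly for $|\xi|_\infty\le\Lambda/2$. For $t\ge t_*$, the heat kernel makes the sum over all other frequencies negligible. Therefore

$$(M_{k+1}-g)*\varphi_t\ \text{ is negligible in }C^2\text{ for }t\ge t_*,\text{ uniformly in }k.\tag{3.1}$$

For any $j$, the density $M_k$ is proportional to the product of a function whose logarithm is bounded by $Cd^3j$ and a density of period $2\pi\Lambda^{-j}$. Take $j=\lceil\log_2(2+1/t)\rceil$. By Lemma 3.1(b), part (a) of that lemma applies to $M_k$ with

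$$\Theta=Cd^3\log(2+1/t).\tag{3.2}$$

Consequently, a trajectory moves by at most $Cd^4$ during $[0,t^*]$. By Grönwall's inequality, the first three derivatives of $X^k_{t^*\to t}$ and of its inverse are at most $\exp(d^C/t)$ for $t\le t^*$. These bounds do not depend on $k$ or $\Lambda$.

*Step 3. Locality.* We claim that there is an absolute constant $C_2$ with the following property. Suppose that $0\le H\le e^{Cd^3}$ and that $H=1$ on $B(w,R)$, where $R\ge d^{C_2}$. Then the flow $X'$ of $HM_k$ satisfies

$$X'_{t^*\to0}=X^k_{t^*\to0}\circ\iota\quad\text{on }B(w,2),\qquad \|\iota-\mathrm{id}\|_{C^2}\text{ negligible}.\tag{3.3}$$

Let $x\in B(w,R/2)$ and $t\le t^*$. The two densities differ only at distance at least $R/2$ from $x$. The exponential moment in Lemma 3.1(a), with (3.2), gives

$$|\nabla^j(p'_t-p_t)(x)|\le e^{-cR^2/t}p_t(x),\qquad j\le3.$$

So $v_t'-v_t$ has $C^2$ norm at most $e^{-cR^2/t}$ on that ball.

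The maps $\iota_t=X^k_{t\to t^*}\circ X'_{t^*\to t}$ satisfy $\iota_{t^*}=\mathrm{id}$ and $\partial_t\iota_t=-U_t\circ\iota_t$, where

$$U_t=\big[\nabla X^k_{t\to t^*}\,(v'_t-v_t)\big]\circ X^k_{t^*\to t}.$$

By Step 2, $\|U_t\|_{C^2(B(w,3))}\le e^{-cR^2/t}$ when $C_2$ is large. Thus $\iota_t$ converges in $C^2(B(w,2))$ as $t\to0$, which proves (3.3). We choose $\Lambda$ so large that $\Lambda h/d^2\ge d^{C_2}$.

*Step 4. Multiplying the gains.* Let $X^g$ be the flow of $g$, and set

$$J(y)=\big(\nabla X^g_{t_*\to t^*}(y)\big)^{-1}.$$

By (2.2), $\|J(y)\|\le e^{Cd^3}$. Call $y$ *good* if it is flat and $\Lambda\|J(y)\|\ge e^{K/2}/2$.

The good points have $g$-probability at least $0.8$. Indeed, by (G1) and Lemma 3.1(c), Proposition 3.4 holds for $g$ with singular value $2e^{-K/2}$ and probability $0.9-o(1)$. The encoders on $[t_*,t_-]$ and $[t_+,t^*]$ together cost a factor at most $\Lambda$. Finally, $g*\varphi_{t_*}-g$ is negligible at flat points.

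Say that a function $\Phi$ is *$r$-regular* at $x$ if, with $D=|\nabla\Phi(x)|$,

$$|\nabla^2\Phi|\le D^2/r\quad\text{on }B(x,r/D).$$

We construct unit vectors $e_k$ and periodic sets $G_k$ with $|G_k|\ge(4d)^{-k}$ such that the function $\Phi_k=\Lambda^k\langle e_k,X^k_{t^*\to0}\rangle$ satisfies, at each point of $G_k$,

$$e^{kK/3}\le|\nabla\Phi_k|\le C_d^k,\qquad \Phi_k\text{ is }r_k\text{-regular},\qquad r_k=r_0(20d^2)^{-k}.\tag{3.4}$$

Here $r_0>0$ is small and depends only on $d$. For $k=0$ the flow is the identity, and we take $G_0=\mathbb R^d$.

Assume (3.4) for $k$. Draw a signed permutation $O$ and a shift $u$ uniformly and independently, and put $Ay=\Lambda Oy+u$. Call a good point $y$ *successful* if $w=Ay$ lies in $G_k$ and

$$|J(y)^\top O^\top\nabla\Phi_k(w)|\ge\|J(y)\|\,|\nabla\Phi_k(w)|/d.$$

For fixed $y$, the point $w$ is uniform on the torus and independent of $O$. For two unit vectors, a random permutation matches their largest coordinates with probability $1/d$. One of the two signs at that coordinate then makes their inner product at least $1/d$ in absolute value.

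Apply this to the direction of $\nabla\Phi_k(w)$ and a top left singular vector of $J(y)$. Each good point is successful with probability at least $|G_k|/(2d)$. We can therefore fix $A_k=A$ so that the successful points have $g$-probability at least $0.4|G_k|/d$.

Set $e_{k+1}=O^\top e_k$ and

$$\Psi=X^k_{0\to t^*}\circ A\circ X^{k+1}_{t^*\to0}.$$

Then $\Phi_{k+1}=\Phi_k\circ\Psi$ up to an additive constant. Let $G_{k+1}$ consist of the points $x=\Psi^{-1}(Ay)$ with $y$ successful.

The change of variables $A$ multiplies times by $\Lambda^2$. It turns $M_{k+1}$ into a multiple of $HM_k$, where $H=(g\circ A^{-1})/g(y)$. Since $y$ is flat, (3.3) gives

$$\Psi=\iota\circ A\circ X^{k+1}_{t^*\to t_*}\quad\text{near }x,$$

and $X^{k+1}_{t^*\to t_*}(x)$ is negligibly close to $y$. By (3.1), Lemma 3.1(c) and the bound on $J$, the matrix $\nabla\Psi(x)-\Lambda OJ(y)$ is negligible. By (2.2),

$$|\det\nabla\Psi(x)|=(1+o(1))\Lambda^d/g(y).$$

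So $y\mapsto x$ is a diffeomorphism of the torus whose Jacobian at successful points is $(1+o(1))g(y)$. This gives $|G_{k+1}|\ge|G_k|/(4d)$.

Write $S=\Lambda\|J(y)\|$, $D=|\nabla\Phi_k(Ay)|$ and $D'=|\nabla\Phi_{k+1}(x)|$. Then $SD/(2d)\le D'\le2SD$, which gives the gradient bounds in (3.4).

Steps 2 and 3 give $|\nabla^2\Psi|\le C_d$ on $B(x,c_d)$. If $r_0$ is small, then $|\nabla\Psi|\le2S$ on $B(x,r_{k+1}/D')$, and $\Psi$ maps this ball into $B(Ay,r_k/D)$. On the first ball we therefore have

$$|\nabla^2\Phi_{k+1}|\le\frac{4S^2D^2}{r_k}+2DC_d\le\frac{5S^2D^2}{r_k}\le\frac{D'^2}{r_{k+1}}.$$

This completes the induction.

*Step 5. A small rotation.* Let $\mu_0$ be the normalized restriction of $M_k$ to a cube that is independent of $k$ and contains $B(w,d^{C_2})$ for every $w\in[-\pi,\pi]^d$.

By (2.3), the map from the seed to $x_{t^*}$ is a diffeomorphism. It differs from $z\mapsto\sqrt{t^*}z$ by at most $C_d$, and its first two derivatives, and those of its inverse, are at most $C_d$. Combine this with (3.3), (3.4) and the chain rule. We obtain a set of seeds in $B(0,C_d)$, of volume at least $c_d(4d)^{-k}$, at which $\Phi=\Lambda^k\langle e_k,T_{\mu_0}\rangle$ is $r$-regular with $r=c_dr_k$, and

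$$c_de^{kK/3}\le|\nabla\Phi|\le C_d^{k+1}.$$

By the pigeonhole principle, there are a coordinate $i$, a number $D\ge c_de^{kK/3}$, and a subset $G$ of volume at least $c_d(4d)^{-k}/k$ on which

$$D\le|\nabla\Phi|\le2D,\qquad |\partial_i\Phi|\ge|\nabla\Phi|/\sqrt d.$$

Put $\varepsilon=r/(6\sqrt dD)$. By Taylor's formula, increasing the $i$-th coordinate of $z\in G$ by any amount in $[\varepsilon/2,3\varepsilon]$ changes $\Phi$ by at least $r/(24d)$.

On $\mathbb R^{d+1}$, let $\mu=\mu_0\otimes\delta_0$, so that $T_\mu(z,z')=(T_{\mu_0}(z),0)$. Let $\nu=Q_\#\mu$, where $Q$ rotates the plane of the coordinates $i$ and $d+1$ by the angle $\varepsilon$. With a suitable orientation, $Q^{-1}$ increases $z_i$ by $(\cos\varepsilon-1)z_i+z'\sin\varepsilon$. For $z\in G$, $z'\in[1,2]$ and large $k$, this increment lies in $[\varepsilon/2,3\varepsilon]$. On $G\times[1,2]$ we get

$$|T_\nu-T_\mu|\ge\frac{\Lambda^{-k}r}{24d}-C_d\varepsilon\ge c_d\Lambda^{-k}r,$$

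because $e^{K/3}\ge2\Lambda$. Therefore

$$\|T_\mu-T_\nu\|_{L^1(\gamma)}\ge\frac{c_d}{k}(80d^3\Lambda)^{-k},\qquad W_\infty(\mu,\nu)\le C_de^{-kK/3}.$$

Rescale both measures into the unit ball and let $k\to\infty$. The ratio in the theorem diverges whenever $\alpha>3\log(80d^3\Lambda)/K$. This threshold is at most $Cd^{-1/8}\log d$. ∎

**Proof of Proposition 3.3.** Primes refer to $\nu$, and both trajectories start from the same seed. Put $W=W_1(\mu,\nu)$. Kantorovich duality gives $|q_b-q_b'|\le bW$ and $|m_bq_b-m_b'q_b'|\le(1+b)W$. Hence

$$|m_b-m_b'|\le(1+2b)W/q_b.$$

Let $\lambda(b)=\operatorname{tr}\nabla m_b(z_b)$. Since $\nabla m_b$ is $b$ times a posterior covariance, $0\le\lambda(b)\le b$. Also $\frac{d}{db}\log q_b(z_b)=-\lambda(b)$, so $q_b(z_b)$ is nonincreasing.

Fix $a\ge1$ and a seed with $|z_0|\le a$. Suppose that $|z_b-z'_b|\le a^{-3}$ for some $b\le a$. On the segment between these points, the posterior density changes by a factor at most $e^{2/a^2}$. Thus $\|\nabla m_b\|\le e^{2/a^2}\lambda(b)\le\lambda(b)+C/a$ on the segment. We also have $q_b(z_b')\ge cq_b(z_b)$.

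As long as the trajectories stay this close, Grönwall's inequality gives

$$|z_b-z_b'|\le C\int_0^b\frac{q_s(z_s)}{q_b(z_b)}\cdot\frac{aW}{q_s(z_s)}\,ds\le\frac{Ca^2W}{q_a(z_a)}.$$

Therefore $\min\{|z_a-z'_a|,a^{-3}\}\le Ca^2W/q_a(z_a)$. We always have $|z_a-z_a'|\le2a$. The expectation of $1/q_a(z_a)$ over the event $\{|z_a|\le2a\}$ is the volume $C_da^d$ of that ball. Adding the seeds with $|z_0|>a$, we obtain for $t=a^{-2}$

$$E|x_t-x'_t|\le C_d\big(a^{d+5}W+e^{-a^2/4}\big).\tag{3.5}$$

Now use $|x_t-x_t'|\le2$ and (2.4), and take $a=W^{-1/(d+7)}$. The case $W>1$ is trivial. ∎

**Proof of Theorem 3.5.** Constants may now depend on $\mu$, and we may assume that $W$ is small. Put $L=\log(3/W)$, $t_0=L^{-3}$ and $t_1=W^2$. By (3.5),

$$E|x_{t_0}-x'_{t_0}|\le CWL^{3(d+5)/2}.$$

*The field near $\Omega$.* Let $t\in[t_1,t_0]$ and $\operatorname{dist}(x,\Omega)\le C\sqrt{tL}$. By (H2), $t^{d/2}p_t(x)\ge e^{-CL}$, so Lemma 3.1(a) gives $|v_t(x)|\le C\sqrt{L/t}$.

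Let $y_0$ be the nearest point of $\Omega$. Near $y_0$, write the points of $\Omega$ as $y=y_0+u+\psi(u)$, with $u$ tangent and $\psi(u)$ normal at $y_0$. Then $|\psi(u)|\le C|u|^2$ and $|\nabla\psi(u)|\le C|u|$.

For large $C'$, the posterior mass outside the patch $|u|\le C'\sqrt{tL}$ is at most $W^4$. Inside it,

$$|x-y|^2=|x-y_0|^2+|u|^2+O((tL)^{3/2}).$$

So the posterior density of $u$ is that of a truncated $\mathcal N(0,tI)$, up to a factor $\exp(O(\sqrt tL^{3/2}))$. Taking second moments about $y_0$ gives $\operatorname{Cov}(Y\mid x)\preceq t(1+C\sqrt tL^{3/2})I$. By (2.1),

$$\nabla v_t(x)\preceq CL^{3/2}t^{-1/2}I.\tag{3.6}$$

The coefficient on the right has bounded integral over $[t_1,t_0]$.

*Typical trajectories.* At $a=1/W$, both $q_a(z_a)$ and $q_a'(z_a')$ exceed $W^{d+1}$ outside an event of probability $CW$. By monotonicity they then exceed it for all smaller $a$. On this event, for $t\in[t_1,t_0]$, both trajectories have speed at most $C\sqrt{L/t}$, and $\operatorname{dist}(x_t,\Omega)\le C\sqrt{tL}$.

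*Comparison.* Let $t_s$ be the largest time in $[t_1,t_0]$ with $|x_t-x_t'|\ge\sqrt t$, or $t_1$ if there is none. For $t_s<t\le t_0$, the segment between the trajectories lies in the region where (3.6) holds. Thus

$$|x_{t_s}-x'_{t_s}|\le C|x_{t_0}-x'_{t_0}|+C\int_{t_s}^{t_0}|v_t-v_t'|(x_t')\,dt.$$

We have

$$(v_t'-v_t)p_t'=\tfrac12\nabla(p_t'-p_t)-v_t(p_t'-p_t).$$

Moreover, $\|p_t'-p_t\|_1\le CW/\sqrt t$ and $\|\nabla(p_t'-p_t)\|_1\le CW/t$. Since $x_t'\sim p_t'$, the integral above has expectation at most $CWL^{3/2}$ on the typical event.

If $t_s>t_1$, the remaining motion of each trajectory is at most $C\sqrt{t_sL}\le C\sqrt L\,|x_{t_s}-x'_{t_s}|$. Hence $E|x_{t_1}-x'_{t_1}|\le CWL^{2d+8}$, and (2.4) gives the $L^1$ bound. The $L^2$ bound follows from $|T_\mu-T_\nu|\le2$. ∎

## 4 An explicit example

Let $d\ge2$ and $\mu=\frac12(\delta_{-1/2}+\delta_{1/2})\otimes\mu'$, where $\mu'$ is uniform on a sphere of radius $1/2$ about the origin of $\mathbb R^{d-1}$. Then (H1) and (H2) hold. The flow of a product measure acts separately on the factors, so the first coordinate of $T_\mu(z)$ is $\operatorname{sign}(z_1)/2$.

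Let $Q$ rotate the first two coordinates by a small angle $\varepsilon$, and let $\nu=Q_\#\mu$. The first coordinates of $z$ and $Q^{-1}z$ have different signs with probability $\varepsilon/\pi$. Thus

$$W_\infty(\mu,\nu)\le\varepsilon,\qquad\|T_\mu-T_\nu\|_{L^p(\gamma)}\ge(1-\varepsilon)(\varepsilon/\pi)^{1/p}.$$

Both powers in Theorem 3.5 are therefore optimal.

## Appendix A. Proof of Proposition 3.4

The distribution has $K+1$ blocks of coordinates. Block $j$ is a Gaussian cloud of random variance $\theta_j$ about a random center. It looks uniform while $t+\theta_j>1$, and it reveals its center and variance once $t+\theta_j<1$. The variances follow a noisy doubling map and are revealed one after another. We show that the exact flow nearly doubles a perturbation each time.

### A.1 The construction

For a large integer $K$, put

$$\ell=\frac1{24K},\qquad\beta=48K^2,\qquad\delta=10^{-7}K^{-3},\qquad n=\lceil C_0K^7\rceil.$$

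Thus $\beta\ell=2K$. We take $C_0$ so large that every bound of the form $e^{-cn\delta^2}$ below is at most $e^{-200K}$.

A quantity is *small* if it is at most $K^Ce^{-K}$. We write $A\approx A'$ at a point if $|\nabla^j(A-A')|/A'$ is small there for $j=0,1,2$.

Let $\mathcal A\subset\mathbb R^n$ be the $n\mathbb Z^n$-periodic set generated by $N=\lceil n^n(2\pi e)^{-n/2}\rceil$ independent uniform points of the torus. Define

$$F(x,s)=\frac{n^n}{N}\sum_{a\in\mathcal A}\varphi_s(x-a)=\sum_{a\in\mathcal A}\Gamma\Big(\frac{|x-a|^2}{n},s\Big),\qquad\Gamma(\rho,s)=c_ne^{\frac n2(1-\log s-\rho/s)},$$

where $c_n\in[1/2,1]$. The function $F(\cdot,s)$ has mean one. Put $\Gamma^*(\rho)=\max_s\Gamma(\rho,s)=c_n\rho^{-n/2}$. For $\rho,s\in[1/8,2]$,

$$\begin{aligned}&\Gamma(\rho,s)\le e^{-200K}\Gamma^*(\rho)\ \text{ if }|s-\rho|\ge\delta/2,&&\Gamma(\rho,s)\ge\Gamma^*(\rho)/2\ \text{ if }|s-\rho|\le1/n,\\&\Gamma^*(\rho)\ge e^{200K}\ \text{ if }\rho\le1-\delta,&&\Gamma^*(\rho)\le e^{-200K}\ \text{ if }\rho\ge1+\delta.\end{aligned}\tag{A.1}$$

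Differentiating $\Gamma$ in this range costs a factor $K^C$. By Lemma 3.1, the same holds for periodic heat kernels at times in $[\delta/2,2]$.

Let $b_j=1/3+6j\ell$. Set $w_0\equiv b_0$, and $w_j(\theta)=b_j+2(\theta\bmod\ell)$ for $j\ge1$. Define a Markov chain by

$$\theta_j=w_j(\theta_{j-1})-E_j,\qquad j=0,\dots,K,$$

where the $E_j$ are independent exponential variables of rate $\beta$, conditioned to lie in $[0,2\ell]$. Then $|\theta_j-b_j|\le2\ell$ and $\theta_j\in[1/4,3/4]$. Our heat flow is

$$p_t(x_0,\dots,x_K)=E\prod_{j=0}^KF(x_j,t+\theta_j).\tag{A.2}$$

The intervals $I_k=\{t:|t+b_k-1|\le3\ell\}$, $1\le k\le K$, tile an interval $[t_-,t_+]\subset[1/3,2/3]$. For $t\in I_k$,

$$t+\theta_j\le1-\ell\quad(j<k),\qquad t+\theta_j\ge1+\ell\quad(j>k).$$

### A.2 Typical points

A *witness* for $(x,t)$ consists of centers $a_j\in\mathcal A$ and a path $(\theta_j)$ of the chain with the following properties. Write $\rho_j=|x_j-a_j|^2/n$ and $B_j(x_j,s)=F(x_j,s)-\Gamma(\rho_j,s)$. For all $j$ and for $i=0,1,2$:

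- **(W1)** $E_j\le\ell$ and $|\rho_j-t-\theta_j|\le\delta$.
- **(W2)** $|\nabla^iB_j(x_j,s)|\le e^K$ for $s\in[1/8,2]$.
- **(W3)** $|\nabla^i(B_j-1)(x_j,s)|\le e^{-K}$ for $s\in[1+\delta,2]$.

**Lemma A.1.** There is a choice of $\mathcal A$ for which the following holds with probability $1-o(1)$. The trajectory through $x\sim p_{t_-}$ has a witness at every $t\in[t_-,t_+]$, and the latent variables of $x$ form a witness at $t_-$.

*Proof.* Fix $t$, and draw $\mathcal A$ and then $x\sim p_t$ with its latent variables. Condition (W1), with $\delta/2$ in place of $\delta$, fails with small probability by exponential and chi-square tail bounds.

The periodic images of $a_j$ contribute at most $e^{-cn^2}$ to $B_j$ and its derivatives. Let $B$ be the contribution of the other $N-1$ random points, which are independent of $x_j$. We have $EB\le1$, so Markov's inequality gives (W2) for each fixed $s$.

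For (W3), let $s_0=1+\delta/2$ and fix any point. Split each Gaussian in $B(\cdot,s_0)$ at $\rho=1+\delta/4$. The inner parts have total expectation at most $e^{-cn\delta^2}$. The outer parts form a sum of independent nonnegative terms, each at most $2(1+\delta/4)^{-n/2}$, with total expectation at most one. The variance of this sum is therefore at most $2(1+\delta/4)^{-n/2}$. Hence

$$E|B(\cdot,s_0)-1|\le e^{-cn\delta^2}$$

at every point. For $s\ge1+\delta$ we have $B(\cdot,s)-1=(B(\cdot,s_0)-1)*\varphi_{s-s_0}$. Differentiating the kernel and using Markov's inequality gives (W3) for each fixed $s$.

The periodic kernels in these estimates change by a bounded factor when their arguments move by $K^{-C}$. The same expectations thus control suprema over neighborhoods of that size. A union bound over a polynomial grid in $s$ shows that, except with small probability, the latent variables are a witness throughout a $K^{-C}$-neighborhood of $(x,t)$.

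Trajectories have speed at most $K^C$ and marginals $p_t$. Take a union bound over a polynomial grid of times, and fix $\mathcal A$ for which the total failure probability is $o(1)$. ∎

### A.3 An explicit local form of the density

Call an index $j$ *$M$-safe* if $E_j\ge M\delta$ and $\operatorname{dist}(\theta_j,\ell\mathbb Z)\ge M\delta$. Define

$$H_\pm(\rho)=\int_{(1-\delta)\rho}^{(1+\delta)\rho}e^{\pm\beta s}\Gamma(\rho,s)\,ds=\text{const}\cdot\rho^{1-n/2}e^{\kappa(\pm\beta\rho)}.$$

Here $\kappa$ is the cumulant generating function of the density proportional to $V^{-n/2}e^{-n/2V}$ on $[1-\delta,1+\delta]$. In particular, $|\kappa'-1|\le\delta$ and $0\le\kappa''\le\delta^2$. With $s_+=1+2\delta$, also define

$$\mathcal R(x)=\int_{1/8}^{s_+}\beta e^{\beta(s-s_+)}F(x,s)\,ds-1.$$

This function does not depend on time, which is what makes the flow solvable.

**Lemma A.2.** Let $t\in I_k$. Suppose that $(x,t)$ has a witness in which all $j<k$ are $10$-safe, and that one of the following holds:

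(i) $E_k\ge10\delta$ and $t+\theta_k\le1-2\delta$;

(ii) $t+w_k(\theta_{k-1})\ge1+10\delta$.

Then, up to a factor that is locally constant in $x$,

$$p_t\approx\prod_{j\le k-2}H_-(\rho_j)\cdot H_+(\rho_{k-1})\cdot Z,\qquad Z=1+e^\zeta\mathcal R(x_k)\ge\beta\delta,\tag{A.3}$$

where

$$\zeta=\text{const}+\beta t+\kappa(-\beta\rho_{k-1})-\kappa(\beta\rho_{k-1}).$$

The constant in $\zeta$ depends only on the linear piece of $w_k$ that contains $\theta_{k-1}$. In case (i) we also have, again up to a constant factor,

$$p_t\approx\prod_{j<k}H_-(\rho_j)\cdot H_+(\rho_k).\tag{A.4}$$

*Proof.* Denote the integration variables in (A.2) by $\theta'_j$. For $j>k$, (A.1) and (W3) give $F(x_j,t+\theta'_j)\approx1$ uniformly, so we may drop these factors.

For $j<k$, call $\{|t+\theta_j'-\rho_j|\le\delta\rho_j\}$ the *window*. There $|\theta'_j-\theta_j|\le2\delta$. By safety, on the windows each $w_{j+1}$ is affine with slope $2$, and each increment $w_j(\theta'_{j-1})-\theta'_j$ lies in $(0,2\ell)$.

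*Block $k$.* Up to normalization, integration over $\theta_k'$ gives

$$Q(y)=\int_{y-2\ell}^y\beta e^{\beta(s-y)}F(x_k,s)\,ds,\qquad y=t+w_k(\theta'_{k-1}).$$

Let $\theta'_{k-1}$ lie in its window, so that $y$ is within $4\delta$ of its value at the witness. In either case of the lemma, (W1) shows that

$$\rho_k\ge1+\delta\qquad\text{or}\qquad y-2\ell+\delta\le\rho_k\le\min\{y,s_+\}-\delta.\tag{A.5}$$

In case (i) the second alternative holds, and $\rho_k\le1-\delta$. In case (ii), (W3) applies on $[y-5\delta,y]$. With (A.1), these facts give

$$Q(y)\ge\max\{2\beta\delta,\ e^{-5K}\Gamma^*(\rho_k)\}.\tag{A.6}$$

We claim that $Q(y)\approx1+e^{\beta(s_+-y)}\mathcal R(x_k)$. The difference is exactly

$$\int_{s_+}^y\beta e^{\beta(s-y)}(F-1)\,ds-\int_{1/8}^{y-2\ell}\beta e^{\beta(s-y)}F\,ds,$$

where the first integral is signed. The exponential weights are at most $e^{7K}$. Write $F=\Gamma+B_k$ and consider the terms separately.

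- By (A.1), (A.5) and (A.6), the contribution of $\Gamma$ is small relative to $Q$.
- The contribution of $B_k$ to the second integral is at most $e^{K-2\beta\ell}=e^{-3K}$.
- In case (ii), the contribution of $B_k-1$ to the first integral is at most $e^{-K}$ by (W3). In case (i) it is at most $2e^{8K}$, while $Q\ge e^{195K}$.

The same bounds hold for two derivatives, up to a factor $K^C$. This proves the claim.

*Earlier blocks.* For $j<k$, split $F$ into the restriction of $\Gamma$ to the window and a remainder. By (A.1) and (W2), the integral of the remainder, or of its first two derivatives, is at most $e^{-190K}$ times the integral of the main part.

Each transition density is at most $2\beta$, and it is at least $\beta e^{-4K}$ on the windows. By (A.6) and (W2), the supremum of $Q$ over all $y$ is at most $e^{6K}$ times its infimum on the window. Each $\theta'_j$ enters only two of these factors.

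So the term that uses the remainder at a set $S$ of indices is at most $K^Ce^{-170K|S|}$ times the main term, and so are its first two derivatives. The sum over nonempty $S$ is small relative to the main term.

On the windows, the joint density of $\theta'_0,\dots,\theta'_{k-1}$ is proportional to

$$e^{\beta\theta'_{k-1}}\prod_{j\le k-2}e^{-\beta\theta'_j}.$$

Also $y=\text{const}-t+2s$, where $s=t+\theta'_{k-1}$. The main term therefore factors as in (A.3). The dependence of the window endpoints on $\rho_j$ contributes only small boundary terms to derivatives, by (A.1). Since $Z$ is an average of values $\approx Q(y)$, (A.6) gives $Z\ge\beta\delta$.

In case (i) we have $Z\ge e^{190K}$. Moreover, (A.1) and (W2) give $\mathcal R(x_k)\approx\text{const}\cdot H_+(\rho_k)$. This proves (A.4). ∎

### A.4 The local form holds along most trajectories

Dots denote derivatives with respect to $-t$. Let $\tilde v$ be half the gradient of the logarithm of the right side of (A.3). Put

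$$h_\pm(\rho)=-1+\frac2n\pm\frac{2\beta\rho}{n}\kappa'(\pm\beta\rho),\qquad\Delta=h_--h_+,\qquad\lambda=1-\frac1Z.$$

Under $\tilde v$, the blocks $j>k$ are at rest and the blocks $j<k$ move radially. The equations are

$$\dot\rho_j=h_-(\rho_j)\ \ (j\le k-2),\qquad\dot\rho_{k-1}=h_++\lambda\Delta,\qquad\dot x_k=U:=\frac{\nabla\mathcal R(x_k)}{2(e^{-\zeta}+\mathcal R(x_k))}.\tag{A.7}$$

We have $|h_\pm+1|+|h_\pm'|\le C\beta/n$ and $|\lambda|\le1/(\beta\delta)$. Where Lemma A.2 applies, $v-\tilde v$ and $\nabla v-\nabla\tilde v$ are small. The true flow then satisfies

$$|\dot\rho_j+1|\le C/(n\delta)\le\delta\tag{A.8}$$

for $j<k$. In case (i) this also holds for $j=k$, by (A.4).

Let $(a_j,\theta_j^*)$ be the latent variables of $x\sim p_{t_-}$. Each index fails to be $100$-safe with probability at most $1400\beta\delta$. So with probability at least $0.9$, all indices are $100$-safe and the conclusion of Lemma A.1 holds. Fix such a trajectory, and measure $\rho_j(t)$ from these fixed centers. We claim that

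$$|\rho_j(t)-t-\theta_j^*|\le2\delta\qquad\text{whenever }t+\theta^*_j\le1-6\delta.\tag{A.9}$$

At $t_-$ the left side is at most $\delta$. Suppose that (A.9) holds with $3\delta$ up to a time $t\in I_k$.

For each index $j$ covered by (A.9), we have $\rho_j\le1-3\delta$. Any witness at time $t$ must then use the center $a_j$, since otherwise this center would violate (W2). Hence the witness has $|\theta_j-\theta_j^*|\le4\delta$. All $j<k$ are covered by (A.9), so they are $10$-safe.

If $k$ is also covered, then case (i) holds. Otherwise

$$t+w_k(\theta_{k-1})\ge t+\theta_k^*+92\delta\ge1+86\delta,$$

and case (ii) holds. So (A.8) applies and improves $3\delta$ to $2\delta$.

By continuity, (A.9) holds throughout, and Lemma A.2 applies along the whole trajectory. The centers and the linear pieces remain fixed. At the lower endpoint of each $I_k$, case (i) holds.

### A.5 Growth of a perturbation

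On $I_k$, consider tangent vectors of the form

$$\xi=\sum_{j<k}r_j\partial_j+\sigma U,$$

where $\partial_j=(x_j-a_j)/(2\rho_j)$ lies in block $j$ and $U$ lies in block $k$. Thus $r_j$ is the variation of $\rho_j$. We show that the linearization of (A.7) preserves this form.

For $j\le k-2$, it gives $\dot r_j=h_-'(\rho_j)r_j$. Write $\rho=\rho_{k-1}$ and $r=r_{k-1}$. Since $\partial_\zeta U=U/Z$, the equation in block $k$ reduces to

$$\dot\sigma=(\zeta_\rho r-\dot\zeta\sigma)/Z.$$

Since $\partial_\zeta\lambda=\lambda/Z$, the variation of $\lambda$ equals $\lambda\dot\sigma+\dot\lambda\sigma$. The equation in block $k-1$ is therefore

$$\dot r=(h_+'+\lambda\Delta')r+\Delta\cdot(\lambda\dot\sigma+\dot\lambda\sigma).$$

Substitute $\omega=r-\Delta\lambda\sigma$ and use $\dot\zeta=-\beta+\zeta_\rho(h_++\lambda\Delta)$. We obtain

$$\dot\sigma=\frac{\zeta_\rho\omega-\beta_*\sigma}{Z},\qquad\dot\omega=(h_+'+\lambda\Delta')\omega+(h_+'\Delta-\Delta'h_+)\lambda\sigma,\tag{A.10}$$

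where

$$\zeta_\rho=-2\beta(1+o(1)),\qquad \beta_*=-\beta+\zeta_\rho h_+=\beta(1+o(1)).$$

We solve these scalar equations with their coefficients evaluated along the true trajectory. Start at the upper endpoint of $I_k$ with $\omega=\omega_k>0$ and $\sigma=-2\omega_k$.

Because $Z>0$, the first equation pulls $\sigma$ toward $-(2+o(1))\omega$. The second gives $|\dot\omega|\le C(|\omega|+|\sigma|)/(n\delta)$. By continuity, throughout $I_k$,

$$\omega=(1+o(1))\omega_k,\qquad-2.1\,\omega_k\le\sigma\le-1.9\,\omega_k.$$

At the lower endpoint of $I_k$, (A.4) shows that $U-h_+(\rho_k)\partial_k$ is small, and that the velocity in block $k+1$ is small. We keep $r_0,\dots,r_{k-1}$ and set $r_k=\sigma h_+(\rho_k)$. We then restart on $I_{k+1}$ with the value $\omega_{k+1}$ that gives this $r_k$. Since $\Delta\lambda=o(1)$,

$$\omega_{k+1}\ge1.8\,\omega_k.$$

Begin with $\omega_1=1$. Then $|\xi(t_+)|\le K^C$ and $|\xi(t_-)|\ge1.8^K$. All coefficients of $\xi$ remain at most $C|\xi(t_-)|$.

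The vector $\xi$ would solve the linearized equation exactly if the velocity were $\tilde v$. The spatial derivatives of $\partial_j$, $U$ and $\Delta\lambda$ are at most $K^C$, and $v-\tilde v$ is small in $C^1$. So the residual $\dot\xi-\nabla v\,\xi$ is at most $K^Ce^{-K}|\xi(t_-)|$. The same bound holds for the jumps of $\xi$ between intervals.

In the direction of increasing $t$, (2.2) shows that these errors are amplified by a factor at most $2$. Therefore

$$|\nabla X_{t_-\to t_+}(x)\,\xi(t_-)|\le|\xi(t_+)|+K^Ce^{-K}|\xi(t_-)|\le e^{-K/2}|\xi(t_-)|.$$

The construction uses $n(K+1)\le CK^8$ coordinates. Given $d$, take the largest admissible $K$, and let the density be constant in the remaining coordinates. Since all $\theta_j\ge1/4$, the density $p_0$ is the convolution of a periodic measure with $\varphi_{1/4}$. Rescaling lengths by $2\pi/n$ and times by $(2\pi/n)^2$ gives Proposition 3.4. ∎
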